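\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\setlist[itemize]{itemsep=0pt}
\SetKwProg{Procedure}{Procedure}{:}{end}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\vbl}{\mathsf{vbl}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\chain}{\mathsf{chain}}
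\newcommand{\tok}[1]{\left\langle #1\right\rangle}

\title{Near-Perfect Numbering of CSP Solutions\\ under the Local Lemma Condition $4\e p\Delta^2\le1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a constraint satisfaction problem (CSP) with $n$ variables and $Z$ solutions, where each constraint is violated with probability at most $p$ and meets at most $\Delta$ constraints, itself included. Assume $4\e p\Delta^2\le1$. We show that \emph{all} solutions can be given distinct numbers between $1$ and $(1+\eps)Z$, so that any solution can be converted to its number, and back, deterministically. The time is polynomial in $n/\eps$ when the width, degree and domain size are fixed. The condition is optimal up to a constant factor unless $\mathsf{NP}=\mathsf{RP}$.

Under the same assumptions, every solution can therefore be compressed to $\lceil\log_2Z\rceil+1$ bits. There is also a sampler that halts in polynomial time on \emph{every} execution, reports failure with probability at most $\eps$, and is otherwise \emph{exactly} uniform. Earlier perfect samplers for general or atomic CSPs bound the expected running time.

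The construction has two parts:
\begin{itemize}
\item A pointwise upper bound on the indicator of the solution set by signed local terms. It refines expansions of Liu, Wang, Yin, Zhang and Zhou and of Jain, Mizgerd and Pham (2026).
\item A rounding scheme that turns such a bound into an injection with an efficient inverse. It takes the place of self-reducibility, which fails in the local lemma regime.
\end{itemize}
\end{abstract}

\section{Introduction}

The Lov\'asz local lemma \cite{EL75} shows that a \emph{constraint satisfaction problem} (CSP) has a solution if its constraints are rarely violated and sparsely dependent, and the Moser--Tardos algorithm \cite{MT10} finds one. Three further tasks concern the solution set as a whole. Let $Z$ be its size.
\begin{itemize}
\item \textsc{Counting.} Estimate $Z$.
\item \textsc{Sampling.} Draw a uniformly random solution.
\item \textsc{Numbering.} Give each solution its own number in a range of length about $Z$, and convert quickly between solutions and numbers.
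\end{itemize}
The third task contains the other two: the length of the range estimates $Z$, and decoding a random number gives a sample. The first two have been studied extensively under local lemma conditions. To our knowledge the third has not been posed in this setting. We solve it under the condition that is known to suffice for counting.

\subsection{From Perfect Sampling to Numbering}

Let $n$ be the number of variables, $k$ the width of the constraints, and $Q$ the domain size. Let $p$ bound the violation probability of a constraint. Let $\Delta$ bound the number of constraints sharing a variable with a given one, itself included.

\paragraph*{Counting and Sampling.}
Following Moitra \cite{Moi19} and Guo, Jerrum and Liu \cite{GJL19}, a series of works, including \cite{HSW21,HWY22,WY24}, weakened the condition needed for these tasks. Liu, Wang, Yin, Zhang and Zhou \cite{LWY26} reached
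\begin{equation}\label{eq:condition}
4\e p\Delta^2\le1
\end{equation}
for general CSPs. They give deterministic approximate counting in time $(n\Delta/\eps)^{O(k\Delta\log Q)}$ and a perfect sampler with near-linear expected time. Approximate samplers at the same scale were found by Achlioptas \cite{Ach26} and by Jain, Mizgerd and Pham \cite{JMP26}. Approximate counting is intractable once $p\Delta^2$ may exceed a certain absolute constant, unless $\mathsf{NP}=\mathsf{RP}$; see \cite{BGG19,GGW23} and \cite[Appendix A]{LWY26}.

\paragraph*{Are Some Solutions Harder Than Others?}
Our question comes from the perfect sampler of He, Sun and Wu \cite{HSW21} for atomic CSPs, in which each constraint forbids one local assignment. One of their motivations is that an approximate sampler may never produce certain solutions, which might then be intrinsically hard to reach. Their algorithm gives every solution its correct probability. Its time bound, however, is an average over the output, and individual solutions can still be slow.

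For example, take a path of $m$ monotone clauses of large constant even width $k$, where consecutive clauses share one variable. Mark half of the variables of each clause, none of them shared. Their algorithm first samples the marked variables and then runs rejection sampling on what remains. Suppose it outputs a solution whose marked variables are all false. Then all $m$ clauses remained, in one component. The number of rejection trials is independent of the accepted values, so its conditional mean is at least $(1-2^{-k/2})^{-m/2}$.

Imposing a deadline on a perfect sampler can therefore bring back the bias it was meant to remove. A numbering settles the matter, since it gives every solution an equally short description that can be decoded within the same time bound. It is also a global analogue of the \emph{state tensorization} of \cite{HSW21}, which represents the values of one variable by bits. We ask for such a representation of the entire solution set.

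\paragraph*{Ranking and Compression.}
Numbering a set in lexicographic order is called \emph{ranking} \cite{GS91}. The usual method fixes variables one at a time and divides the range according to the number of extensions. This self-reduction also underlies the exact generators of Jerrum, Valiant and Vazirani \cite{JVV86}, and the compression of samplable self-reducible witness sets by Trevisan, Vadhan and Zuckerman \cite{TVZ05}.

That method is unavailable here. Pad each clause of an arbitrary bounded-degree CNF formula with private variables until \eqref{eq:condition} holds. Setting the new variables to false recovers the original formula, so even deciding whether a partial assignment extends to a solution is $\mathsf{NP}$-hard. A sampler can rely on meeting such partial assignments rarely, but a numbering must reach the solutions behind them. Nor does sampling imply compression in a black-box way \cite{Wee04}.

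\subsection{Our Results}

The results hold for arbitrary constraints, atomic or not. Logarithms are in base $2$.

\begin{theorem}[Theorem~\ref{thm:main}, Informal]\label{thm:intro}
If $4\e p\Delta^2\le1$, there is an injection from the set of all solutions into $\{1,\ldots,N\}$, where $N\le(1+\eps)Z$. The number $N$, the injection and its inverse are computable deterministically in time $(n\Delta/\eps)^{O(k\Delta\log Q)}$.
\end{theorem}

The condition and the form of the time bound are those that \cite{LWY26} needs to compute the estimate $N$ alone. By the hardness of counting, the condition cannot be relaxed by more than a constant factor unless $\mathsf{NP}=\mathsf{RP}$. Taking $N=Z$ would amount to exact counting.

\begin{theorem}[Corollary~\ref{cor:sampling}, Informal]\label{thm:intro-sampling}
If $4\e p\Delta^2\le1$, there is a sampler that reads at most $\log Z+\log(1/\eps)+3$ fair bits and always halts in time $(n\Delta/\eps)^{O(k\Delta\log Q)}$. It reports failure with probability at most $\eps$, and it outputs all solutions with exactly the same probability.
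\end{theorem}

This is a uniform generator in the sense of \cite{JVV86}. Repeating it until it succeeds gives an \emph{interruptible} perfect sampler \cite{Fil98}: its running time is independent of its output. We know of no earlier generator of this kind under any condition of the form $p\Delta^C\lesssim1$, even for $k$-CNF formulas, without assumptions on how constraints intersect. The price is a polynomial whose degree depends on $k,\Delta,Q$, so the samplers of \cite{HSW21,LWY26} remain much faster on average. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Method & Condition & Output & Time\\
\hline
\cite{HSW21} & atomic, $p^{0.175}\Delta\lesssim1$ & exact & near-linear, expected\\
\cite{Ach26} & $4\e p\Delta^2\le1$ & total variation error $\eps$ & polynomial, worst case\\
\cite{JMP26} & $p\Delta^2\lesssim1$ & total variation error $\eps$ & polynomial, expected\\
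\cite{LWY26} & $4\e p\Delta^2\le1$ & exact & near-linear, expected\\
Theorem~\ref{thm:intro-sampling} & $4\e p\Delta^2\le1$ & exact, or reported failure & polynomial, worst case\\
\hline
\end{tabular}
\caption{Uniform samplers for fixed $k,\Delta,Q$. The symbol $\lesssim$ hides an absolute constant.}\label{tab:compare}
\end{table}

The following also hold in polynomial time under \eqref{eq:condition}, for fixed $k,\Delta,Q$.
\begin{itemize}
\item \textbf{General Distributions.} Numbering and exact sampling extend to rational product distributions, with no bound on the ratio between the probabilities of two values (Theorem~\ref{thm:weighted}).
\item \textbf{Compression and Coding.} Every solution can be stored in $\lceil\log Z\rceil+1$ bits. With high probability over a random key, one can also encode $(1-\eps)Z$ messages as distinct solutions, and list all solutions with polynomial delay and space (Corollary~\ref{cor:coding}).
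\item \textbf{Quantum Sampling.} The uniform superposition of all solutions can be prepared exactly, with constant success probability and a flag that signals success (Corollary~\ref{cor:quantum}).
\end{itemize}

\subsection{Proof Overview}

Deleting constraints preserves \eqref{eq:condition}. We therefore construct an injection
\[
\Sol(\Phi)\longrightarrow\bigsqcup_j\,[M_j]\times\Sol(\Phi_j),
\]
where $\Sol$ denotes the solution set and each $\Phi_j$ is obtained from $\Phi$ by deleting variables and constraints. The right side is only slightly larger than the left. A solution is sent to just one $\Phi_j$, so the recursion follows a single path of length at most $n$.

\paragraph*{A Signed Upper Bound.}
Choose a set $K$ of logarithmically many variables. We bound the indicator of $\Sol(\Phi)$ from above by three kinds of terms. The main term is a multiple of the indicator for the instance with no constraints on $K$. The error terms are small multiples of indicators for other sub-instances. The remaining terms are \emph{balanced}: each sums to zero when a certain small set of variables varies and the others are fixed. Because the bound holds at every assignment, it accounts for every solution, however atypical.

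\paragraph*{Removing the Signs.}
View a nonnegative integer function as a placement of tokens on assignments. A balanced term moves tokens within sets of polynomial size, which can be done by enumeration. The difficulty is that it may ask for tokens at an assignment that has none. We add a reserve of tokens and perform all the moves in $J$ equal rounds. The reserve has to cover only one round, so it is negligible when $J$ is a large polynomial. Reserve tokens lie on solutions of sub-instances, and are numbered by the same recursion.

\paragraph*{Removing the Fractions.}
An indicator cannot be divided into $J$ integer parts. We first sum over the values of $K$, which stacks the tokens into piles, and only then round. A larger $K$ makes rounding cheaper but forces us to delete more constraints. Taking $K$ to be the union of disjoint constraint scopes makes both costs small.

\paragraph*{Relation to Earlier Techniques.}
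The use of $2$-trees goes back to Alon \cite{Alo91}, and the constraint-by-constraint approach to Wang and Yin \cite{WY24}. Subsections~\ref{sec:expand} and~\ref{sec:count} present the expansion and the counting algorithm of \cite{LWY26}. We include proofs because we need a truncated form and weighted variables.

The recursion in Subsection~\ref{sec:majorize} is that of \cite[Section 1.2.2]{JMP26}. There the remainder is bounded in total variation, and sub-instances receive small weights in a Markov chain. We replace the remainder by a computable pointwise bound. Flows through non-solutions also appear in \cite{Ach26}. Our main technical contribution is the conversion into an injection, in Subsections~\ref{sec:transfer} and~\ref{sec:reduce}. It is in the spirit of the Garsia--Milne involution principle \cite{GM81}, but it gives up a little space to obtain a time bound for every input.

\paragraph*{Organization.}
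Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:subroutines} collects three subroutines. Section~\ref{sec:numbering} constructs the numbering. Section~\ref{sec:applications} derives its consequences.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\ldots,N\}$ and $S-c=S\setminus\{c\}$. Inequalities between functions are pointwise. Variables, values and constraints have fixed orders. Throughout, $\theta=2/3$.

\paragraph*{Constraint Satisfaction Problems.}
A CSP $\Phi=(V,(\Omega_v)_{v\in V},\C)$ has finite nonempty domains $\Omega_v$. For $U\subseteq V$ let $\Omega_U=\prod_{v\in U}\Omega_v$. A constraint $c\in\C$ is a predicate on $\Omega_{\vbl(c)}$, where $\vbl(c)\neq\emptyset$ is its scope. We access it through an evaluation oracle or a truth table.

For $S\subseteq\C$, let $\vbl(S)$ be the union of the scopes. Let $\one_S\colon\Omega_V\to\{0,1\}$ indicate that all constraints of $S$ hold, and put $Z_S=\sum_\sigma\one_S(\sigma)$. The solution set is $\Sol(\Phi)$, and $Z(\Phi)=Z_\C$. The CSP with no variables has one solution. The \emph{dependency graph} of $S$ joins distinct constraints of $S$ whose scopes intersect.

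\begin{definition}[Admissible CSP]
Let $k,\Delta,Q\ge2$ be integers and let $p$ satisfy \eqref{eq:condition}. A CSP is \emph{admissible} if
\begin{itemize}
\item scopes have size at most $k$ and domains have size at most $Q$;
\item each scope intersects the scopes of at most $\Delta$ constraints, including its own;
\item a uniform assignment violates each constraint with probability at most $p$.
\end{itemize}
\end{definition}

A \emph{sub-instance} is obtained by deleting constraints, and possibly variables that no remaining constraint uses. It is admissible with the same parameters. We always write $n\ge1$ for the number of variables of the original input, so $|\C|\le n\Delta$. Put
\[
\Time(\gamma)=(n\Delta/\gamma)^{O(k\Delta\log Q)},
\]
with an absolute implied constant. Accuracy parameters are rational. Arithmetic is exact. Every coefficient below is the value of an arithmetic formula whose size is within the stated time bound, so its bit length is within that bound too.

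\paragraph*{Lov\'asz Local Lemma.}
The usual proof of the local lemma shows that if $p\le x(1-x)^{\Delta-1}$ for some $x\in(0,1)$, then $Z_S\ge(1-x)Z_{S-c}$ for all $c\in S\subseteq\C$ \cite[proof of Lemma 5.1.1]{AS16}. We fix $x=1/(10\Delta^2)$. This is allowed because $(1-x)^{\Delta-1}\ge39/40$ and $39/400>1/(4\e)$. Since $(1-x)^{\Delta^2}\ge9/10$, we obtain the following.

\begin{fact}\label{fct:lll}
In an admissible CSP, $Z_S>0$ and $Z_S/Z_{S-c}\in[1-x,1]$ for all $c\in S\subseteq\C$. If $S'\subseteq S$ and $|S\setminus S'|\le\Delta^2t$, then $Z_S\le Z_{S'}\le(10/9)^tZ_S$.
\end{fact}

\paragraph*{$2$-Trees.}
A \emph{$2$-tree} is an independent set of a dependency graph that becomes connected when vertices at distance two are joined. A graph of maximum degree $D$ has at most $(\e D)^{t-1}$ connected sets of size $t$ containing a given vertex \cite{BCKL13}. Hence a constraint belongs to at most $(\e\Delta^2)^{t-1}$ $2$-trees of size $t$.

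\paragraph*{Embeddings, Tokens and Fibers.}
An \emph{embedding} of $X$ into $Y$ is an injection together with two deterministic algorithms. One evaluates it. The other takes $y\in Y$ and returns its preimage, or $\bot$ if there is none. The \emph{time} of an embedding is the worst-case time of these algorithms. Embeddings can be composed, and their times add.

For $W\subseteq V$ and $G\colon\Omega_W\to\Zb_{\ge0}$, the set of \emph{tokens} of $G$ is
\[
\tok G=\{(z,u): z\in\Omega_W,\ u\in[G(z)]\}.
\]
If $G\le G'$ then $\tok G\subseteq\tok{G'}$. For $U\subseteq W$, a \emph{$U$-fiber} is a subset of $\Omega_W$ obtained by fixing all values outside $U$.

\section{Useful Subroutines}\label{sec:subroutines}

Fix an admissible CSP.

\subsection{An \textsf{Expand} Subroutine}\label{sec:expand}

Algorithm~\ref{alg:expand} generates the $2$-tree expansion of \cite{LWY26}, stopped at size $\ell$. Distances are measured in the dependency graph of $S$.

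\begin{algorithm}[ht]
\caption{The \textsf{Expand} subroutine}\label{alg:expand}
\DontPrintSemicolon
\KwIn{$c\in S\subseteq\C$ and an integer $\ell\ge1$}
$\mathsf{Grow}(\{c\},\emptyset)$\;
\Procedure{$\mathsf{Grow}(T,R)$}{
\eIf{$|T|=\ell$, or no constraint of $S\setminus R$ is at distance exactly $2$ from $T$}{
Output $(T,R)$\;
}{
Let $a$ be the first such constraint\;
$\mathsf{Grow}(T,R\cup\{a\})$\;
$\mathsf{Grow}(T\cup\{a\},R)$\;
}
}
\end{algorithm}

Every output $T$ is a $2$-tree containing $c$. Different outputs have different sets $T$, because a constraint placed in $R$ never enters $T$. Let $\Tc=\Tc(S,c,\ell)$ be the family of these sets. All sums over $T$ range over $\Tc$.

\begin{proposition}\label{prop:expand}
For each $T\in\Tc$ there are a function $F_T$, a set $S_T\subseteq S-c$, a set $U_T\subseteq V\setminus\vbl(S_T)$, and a function $\phi_T\colon\Omega_{U_T}\to\{0,1\}$ with mean $w_T$, such that
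\begin{itemize}
\item[(1)] $\one_S=\one_{S-c}+\sum_T(-1)^{|T|}F_T$;
\item[(2)] $F_T=\phi_T\one_{S_T}$ if $|T|<\ell$, and $0\le F_T\le\phi_T\one_{S_T}$ if $|T|=\ell$;
\item[(3)] $|S\setminus S_T|\le\Delta^2|T|$, $|U_T|\le k\Delta|T|$, and $w_T\le p^{|T|}$.
\end{itemize}
\end{proposition}
\begin{proof}
For each call define $F_{T,R}=\one_{S\setminus(T\cup R)}\prod_{a\in T}(1-\one_{\{a\}})$. At the first call, $\one_S=\one_{S-c}-F_{\{c\},\emptyset}$. At each branching,
\[
F_{T,R}=F_{T,R\cup\{a\}}-F_{T\cup\{a\},R}.
\]
This gives Item (1), with $F_T=F_{T,R}$ for each output $(T,R)$.

Let $S_T$ consist of the constraints of $S$ at distance greater than $2$ from $T$. It is disjoint from $T\cup R$. If $|T|=\ell$, let $U_T=\vbl(T)$ and let $\phi_T$ indicate that all constraints of $T$ are violated. If $|T|<\ell$, the stopping rule gives $S\setminus(T\cup R)=A\sqcup S_T$, where every member of $A$ is adjacent to $T$. In this case let $U_T=\vbl(T\cup A)$, and let $\phi_T$ indicate that all of $T$ are violated and all of $A$ are satisfied. In both cases Item (2) holds and $U_T$ avoids $\vbl(S_T)$.

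Item (3) holds because balls of radius $1$ and $2$ have at most $\Delta$ and $\Delta^2$ vertices, and the scopes in $T$ are disjoint.
\end{proof}

Delete the constraints of $(S-c)\setminus S_T$ from $S-c$ one at a time. Let $\chain(T)$ list the pairs $(S',c')$, where $S'$ is the current set and $c'$ is the next constraint deleted. It has fewer than $\Delta^2|T|$ pairs.

\begin{fact}\label{fct:sums}
Let $\lambda_T=1.01\,(10p/9)^{|T|}$ and $\Lambda=6\Delta^2$. Then
\begin{itemize}
\item[(1)] $\sum_T\lambda_T\le1/26$ and $\sum_{|T|=\ell}\lambda_T\le\theta^\ell/24$;
\item[(2)] $\sum_T\Delta^2|T|\,\lambda_T\,\theta^{-|T|}\le1/2$;
\item[(3)] $1+2|\Tc|+\sum_{|T|<\ell}\Delta^2|T|\,\Lambda^{\ell-|T|}\le\Lambda^\ell$.
\end{itemize}
\end{fact}
\begin{proof}
By the count of $2$-trees, \eqref{eq:condition}, and $10.1<4\e$,
\[
\sum_{|T|=t}\lambda_T\le\frac1{9\Delta^2}\left(\frac5{18}\right)^{t-1}.
\]
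Item (1) follows since $\Delta\ge2$. The sum in Item (2) is at most $\frac16\sum_{t\ge1}t(5/12)^{t-1}=24/49$. For Item (3), we have $|\Tc|\le\sum_{t\le\ell}(\e\Delta^2)^{t-1}\le\frac32\Lambda^{\ell-1}$, so $1+2|\Tc|\le\Lambda^\ell/6$. The remaining sum is at most $\frac{\Lambda^\ell}6\sum_{t\ge1}t(\e/6)^{t-1}\le\frac23\Lambda^\ell$.
\end{proof}

\subsection{A \textsf{Count} Subroutine}\label{sec:count}

\begin{proposition}[{\cite[Theorem 1.2]{LWY26}}]\label{prop:count}
Given $S\subseteq\C$ and $\delta\in(0,1]$, one can deterministically compute a rational $\widehat Z_S\in[Z_S,(1+\delta)Z_S]$ in time $\Time(\delta)$.
\end{proposition}
\begin{proof}
Let $\rho(S,c)=Z_S/Z_{S-c}$. Define $\rho_\ell(S,c)$ recursively as the point of $[1-x,1]$ nearest to
\[
1+\sum_{|T|<\ell}(-1)^{|T|}w_T\prod_{(S',c')\in\chain(T)}\frac1{\rho_{\ell-|T|}(S',c')}.
\]
With the true ratios in the denominators, the product equals $Z_{S_T}/Z_{S-c}$. Summing Proposition~\ref{prop:expand}(1) over $\Omega_V$ then shows that the expression is within $\sum_{|T|=\ell}\lambda_T$ of $\rho(S,c)$.

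On $[1-x,1]^{\chain(T)}$, each partial derivative of the product has absolute value at most $(1-x)^{-\Delta^2|T|}\le(10/9)^{|T|}$. By induction on $\ell$ and Fact~\ref{fct:sums},
\[
|\rho_\ell(S,c)-\rho(S,c)|\le\sum_{|T|=\ell}\lambda_T+\sum_{|T|<\ell}\Delta^2|T|\,\lambda_T\,\theta^{\ell-|T|}\le\theta^\ell.
\]
Thus $\rho\le\rho_\ell+\theta^\ell\le(1+3\theta^\ell)\rho$. Take the least $\ell$ with $6n\Delta\theta^\ell\le\delta$. Delete all constraints of $S$ in order, and let $\widehat Z_S$ be $|\Omega_V|$ times the product of the corresponding values $\rho_\ell+\theta^\ell$.

By Fact~\ref{fct:sums}(3), computing one value $\rho_\ell$ involves at most $\Lambda^\ell$ calls and trees. Each $w_T$ is found by enumerating at most $Q^{k\Delta\ell}$ assignments. This gives the time bound.
\end{proof}

\subsection{A \textsf{Transfer} Subroutine}\label{sec:transfer}

The next subroutine turns an inequality with signed terms into an embedding. The reserve $\sum_i|d_i|$ in its conclusion is \emph{not} multiplied by $J$.

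\begin{proposition}\label{prop:transfer}
Let $W\subseteq V$ and let $J\ge1$ be an integer. Let $f,g\colon\Omega_W\to\Zb_{\ge0}$ and $d_1,\ldots,d_r\colon\Omega_W\to\Zb$ satisfy
\[
f\le g+J\sum_{i=1}^rd_i.
\]
Suppose that for each $i$ we are given $U_i\subseteq W$, with $|U_i|\le b$, such that $d_i$ has sum at most $0$ on every $U_i$-fiber. Then $\tok f$ embeds into $\tok{g+\sum_i|d_i|}$. The embedding uses a number of function evaluations and arithmetic operations that is polynomial in $J$, $r$ and $Q^b$.
\end{proposition}
\begin{proof}
The case $r=0$ is an inclusion, so let $r\ge1$ and $d=\sum_id_i$. For $0\le t\le J$, the function $g+td$ is a convex combination of $g\ge0$ and $g+Jd\ge f\ge0$. Hence all the integer functions
\[
G_{t,i}=g+td+\sum_{j\le i}d_j+\sum_{j=1}^r|d_j|\qquad(0\le t<J,\ 0\le i\le r)
\]
are nonnegative. They satisfy
\[
f\le G_{J-1,r},\qquad G_{t,0}=G_{t-1,r}\quad(t\ge1),\qquad G_{0,0}=g+\sum_j|d_j|.
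\]

Since $G_{t,i}=G_{t,i-1}+d_i$, each $U_i$-fiber carries at least as many tokens of $G_{t,i-1}$ as of $G_{t,i}$. Order the tokens on a fiber by assignment and then by index. Send the $a$-th token of $G_{t,i}$ to the $a$-th token of $G_{t,i-1}$ on the same fiber. This is an injection. To evaluate it, invert it, or detect a token with no preimage, it suffices to compute the prefix sums of the two functions along one fiber. A fiber has at most $Q^b$ points.

Compose the inclusion $\tok f\subseteq\tok{G_{J-1,r}}$ with these $Jr$ embeddings.
\end{proof}

\section{The \textsf{Numbering} Algorithm}\label{sec:numbering}

This section proves the main theorem.

\begin{theorem}\label{thm:main}
Let $\Phi$ be an admissible CSP and let $\eps\in(0,1]$. There are an integer $N$ and maps $\Enc\colon\Sol(\Phi)\to[N]$ and $\Dec\colon[N]\to\Sol(\Phi)\cup\{\bot\}$ with the following properties.
\begin{itemize}
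\item \textsc{Correctness.} For every solution $\sigma$ and every $a\in[N]$, $\Dec(a)=\sigma$ if and only if $\Enc(\sigma)=a$.
\item \textsc{Length.} $Z(\Phi)\le N\le(1+\eps)Z(\Phi)$.
\item \textsc{Efficiency.} Given $\Phi$ and $\eps$, one can deterministically compute $N$, and evaluate either map on any input, in time $\Time(\eps)$.
\end{itemize}
\end{theorem}

\subsection{The \textsf{Majorize} Subroutine}\label{sec:majorize}

Fix an admissible CSP and an integer $L\ge1$. Let $\widehat Z_S$ be the output of Proposition~\ref{prop:count} with $\delta=\theta^L/100$, and put $\nu_S=\one_S/\widehat Z_S$.

\begin{definition}[Balanced Term]
A \emph{balanced term} is a function $\psi\one_S$, where $\psi$ has mean zero and depends only on a set $U\subseteq V\setminus\vbl(S)$. We call $U$ its \emph{block}.
\end{definition}

Since $\one_S$ is constant on $U$-fibers, a balanced term sums to zero on each of them.

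\begin{proposition}\label{prop:majorize}
Let $c\in S\subseteq\C$, $\ell\in[L]$ and $s\in\{1,-1\}$. In time $\Time(\delta)$ one can compute the terms of an inequality
\[
s(\nu_S-\nu_{S-c})\le\sum_i\psi_i\one_{S_i}+\sum_ja_j\nu_{S'_j}
\]
such that
\begin{itemize}
\item[(1)] there are at most $\Lambda^\ell$ terms in total;
\item[(2)] each $S_i$ and each $S'_j$ is obtained from $S$ by deleting at most $\Delta^2\ell$ constraints;
\item[(3)] each $\psi_i\one_{S_i}$ is balanced, with a block of size at most $k\Delta\ell$ and with $|\psi_i|\le1/Z_S$;
\item[(4)] $a_j\ge0$ and $\sum_ja_j\le\theta^\ell$.
\end{itemize}
\end{proposition}
\begin{proof}
We use induction on $\ell$, for all $S,c,s$ at once. For $T\in\Tc(S,c,\ell)$ put
\[
h_T=\frac{(\phi_T-w_T)\one_{S_T}}{\widehat Z_S},\qquad\omega_T=\frac{w_T\widehat Z_{S_T}}{\widehat Z_S}.
\]
The term $h_T$ is balanced, and $\phi_T\one_{S_T}/\widehat Z_S=h_T+\omega_T\nu_{S_T}$. By Fact~\ref{fct:lll} and $\delta\le0.01$, we have $0\le\omega_T\le\lambda_T\le1$. Dividing Proposition~\ref{prop:expand}(1) by $\widehat Z_S$ gives
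\begin{equation}\label{eq:recursion}
\nu_S-\nu_{S-c}=\xi\nu_{S-c}+\sum_{|T|<\ell}(-1)^{|T|}\bigl(h_T+\omega_T(\nu_{S_T}-\nu_{S-c})\bigr)+(-1)^\ell\sum_{|T|=\ell}\frac{F_T}{\widehat Z_S},
\end{equation}
where the number $\xi$ is defined by
\[
\xi\widehat Z_S=\widehat Z_{S-c}-\widehat Z_S+\sum_{|T|<\ell}(-1)^{|T|}w_T\widehat Z_{S_T}.
\]
With exact counts, Proposition~\ref{prop:expand} bounds the absolute value of this right side by $\sum_{|T|=\ell}w_TZ_{S_T}\le Z_S\theta^\ell/24$. Using the estimates changes it by at most $\delta(Z_{S-c}+Z_S+\sum_Tw_TZ_{S_T})\le3\delta Z_S$. Therefore
\[
|\xi|\le\theta^\ell/24+3\delta\le(1/24+0.03)\,\theta^\ell.
\]

Multiply \eqref{eq:recursion} by $s$ and bound its terms as follows.
\begin{itemize}
\item Replace $s\xi\nu_{S-c}$ by $|\xi|\nu_{S-c}$.
\item For $|T|=\ell$, replace $\pm F_T/\widehat Z_S$ by $h_T+\omega_T\nu_{S_T}$. This is an upper bound by Proposition~\ref{prop:expand}(2).
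\item For $|T|<\ell$, keep $\pm h_T$ and write
\[
\nu_{S_T}-\nu_{S-c}=-\sum_{(S',c')\in\chain(T)}(\nu_{S'}-\nu_{S'-c'}).
\]
Apply the induction hypothesis to each difference, with the appropriate sign and with $\ell-|T|$ in place of $\ell$. Multiply the resulting bounds by $\omega_T$.
\end{itemize}
When $\ell=1$ the last case does not occur, so this also starts the induction.

Item (1) follows from Fact~\ref{fct:sums}(3). Items (2) and (3) hold for the new terms by Proposition~\ref{prop:expand}(3) and $|\phi_T-w_T|\le1$. An inherited set omits at most $\Delta^2|T|+\Delta^2(\ell-|T|)$ constraints of $S$. An inherited $\psi_i$ keeps its block and is bounded by $\omega_T/Z_{S'}\le1/Z_S$. Finally, Fact~\ref{fct:sums} gives
\[
\sum_ja_j\le|\xi|+\sum_{|T|=\ell}\lambda_T+\sum_{|T|<\ell}\Delta^2|T|\,\lambda_T\,\theta^{\ell-|T|}\le\left(\frac1{24}+0.03+\frac1{24}+\frac12\right)\theta^\ell\le\theta^\ell.
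\]
The construction makes $O(\Lambda^\ell)$ calls to \textsf{Count} and stores each $\psi_i$ as a table with at most $Q^{k\Delta\ell}$ entries. This gives the time bound.
\end{proof}

\subsection{The \textsf{Reduce} Subroutine}\label{sec:reduce}

We now combine \textsf{Majorize} and \textsf{Transfer} to obtain our substitute for self-reducibility.

\begin{proposition}\label{prop:reduce}
Let $\Phi$ be an admissible CSP with at least one variable, and let $\gamma\in(0,1]$. In time $\Time(\gamma)$ one can compute nonnegative integers $M_j$ and sub-instances $\Phi_j$, each with fewer variables than $\Phi$, such that
\begin{itemize}
\item[(1)] $\Sol(\Phi)$ embeds into $\bigsqcup_j[M_j]\times\Sol(\Phi_j)$ in time $\Time(\gamma)$;
\item[(2)] $\sum_jM_jZ(\Phi_j)\le(1+\gamma)Z(\Phi)$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $Z=Z(\Phi)$. Let $L$ be the least positive integer with $22\Delta L(20/27)^L\le\gamma$, and let $J=(10\Delta^2)^L$. Then $L=O(\log(\Delta/\gamma))$. We use $\delta$, $\widehat Z_S$ and $\nu_S$ as in Subsection~\ref{sec:majorize}.

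\medskip\noindent\textbf{Choosing the variables to remove.}
Discard the constraints that no assignment violates. Greedily find a maximal family of constraints with pairwise disjoint scopes.

If it has fewer than $2L$ members, then at most $2k\Delta L$ variables occur in constraints. List the satisfying assignments of these variables. The solution set is the product of this list with the other domains, which gives an explicit bijection with $[Z]$. Take $M_1=Z$ and let $\Phi_1$ have no variables.

Otherwise, let $K$ be the union of the scopes of the first $2L$ members. Let $B$ be the set of constraints whose scopes meet $K$. Each chosen constraint has a violating assignment, so its scope has at least $1/p>10\Delta^2$ assignments. Thus
\begin{equation}\label{eq:K}
|K|\le2kL,\qquad|\Omega_K|\ge J^2,\qquad1\le|B|\le2\Delta L\le\Delta^2L.
\end{equation}

\medskip\noindent\textbf{The upper bound.}
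Delete the constraints of $B$ one at a time. Apply Proposition~\ref{prop:majorize} to each deletion, with $\ell=L$ and $s=1$. Adding the inequalities and multiplying by $\widehat Z_\C\le2Z$ gives
\begin{equation}\label{eq:majorant}
\one_\C\le\sum_{i=1}^rh_i+\sum_{j=0}^{r'}\alpha_j\one_{S'_j}.
\end{equation}
Here $r+r'\le|B|\Lambda^L$. Each $h_i=\psi_i\one_{S_i}$ is balanced, with $|\psi_i|\le2$ and a block $U_i$ of size at most $k\Delta L$. The main term has $S'_0=\C\setminus B$ and $\alpha_0=\widehat Z_\C/\widehat Z_{S'_0}$. For $j\ge1$ we have $\alpha_j=a_j\widehat Z_\C/\widehat Z_{S'_j}$, where $\sum_{j\ge1}a_j\le|B|\theta^L$.

Let $S$ be any of the sets $S_i,S'_j$. By Proposition~\ref{prop:majorize}(2), the set $S\setminus B$ omits at most $|B|+\Delta^2L$ constraints of $\C$. So Fact~\ref{fct:lll} and \eqref{eq:K} give
\begin{equation}\label{eq:growth}
Z_{S\setminus B}\le(10/9)^LZ_S\qquad\text{and}\qquad Z_{S\setminus B}\le(10/9)^{2L}Z.
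\end{equation}
The first of these bounds, with $\frac23\cdot\frac{10}9=\frac{20}{27}$, implies
\begin{equation}\label{eq:mass}
\sum_{j=0}^{r'}\alpha_jZ_{S'_j\setminus B}\le(1+\delta)Z+2|B|\left(\frac{20}{27}\right)^LZ.
\end{equation}

\medskip\noindent\textbf{Rounding.}
Put $W=V\setminus K$. For a function $F$ on $\Omega_V$, define $\overline F$ on $\Omega_W$ by $\overline F(z)=\sum_{y\in\Omega_K}F(y,z)$. For $S\subseteq\C$, let $\Phi_S$ be the sub-instance with variables $W$ and constraints $S\setminus B$. Let $\chi_S$ be the indicator of $\Sol(\Phi_S)$. Then
\[
\overline{\one_S}\le|\Omega_K|\,\chi_S\qquad\text{and}\qquad Z(\Phi_S)=Z_{S\setminus B}/|\Omega_K|.
\]
Define integer functions on $\Omega_W$ by
\[
f=\overline{\one_\C},\qquad d_i=\left\lfloor\overline{h_i}/J\right\rfloor,\qquad g=\sum_{j=0}^{r'}\bigl\lceil\alpha_j|\Omega_K|\bigr\rceil\chi_{S'_j}+J\sum_{i=1}^r\chi_{S_i}.
\]

We check the hypotheses of Proposition~\ref{prop:transfer}. Both $\overline{h_i}$ and $d_i$ vanish wherever $\chi_{S_i}$ does, so $\overline{h_i}\le Jd_i+J\chi_{S_i}$. Summing \eqref{eq:majorant} over $\Omega_K$ therefore gives $f\le g+J\sum_id_i$. Next, the assignments in $\Omega_V$ that extend a $(U_i\setminus K)$-fiber of $\Omega_W$ form a disjoint union of $U_i$-fibers. Hence $\overline{h_i}$ sums to zero on each $(U_i\setminus K)$-fiber, and $d_i$ has sum at most zero there.

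It follows that $\tok f$ embeds into $\tok{g+\sum_i|d_i|}$. Since $|d_i|\le\lceil2|\Omega_K|/J\rceil\chi_{S_i}$, the latter set is contained in $\tok{g^*}$, where
\[
g^*=\sum_{j=0}^{r'}\bigl\lceil\alpha_j|\Omega_K|\bigr\rceil\chi_{S'_j}+\sum_{i=1}^r\left(J+\left\lceil\frac{2|\Omega_K|}J\right\rceil\right)\chi_{S_i}.
\]
For each term $M\chi_S$ of $g^*$, output the pair $(M,\Phi_S)$.

\medskip\noindent\textbf{The embedding.}
Identify a solution $(y,z)$ of $\Phi$ with the token $(z,u)\in\tok f$, where $y$ is the $u$-th extension of $z$ to a solution. Apply the embedding into $\tok{g^*}$. Finally, cut $[g^*(z)]$ into consecutive intervals, one of length $M$ for each term $M\chi_S$ with $\chi_S(z)=1$. This identifies $\tok{g^*}$ with the disjoint union of the sets $[M]\times\Sol(\Phi_S)$.

Each function above is evaluated from the terms of \eqref{eq:majorant} by enumerating $\Omega_K$. The numbers $J$, $r$, $r'$, $|\Omega_K|$ and $|\Omega_{U_i}|$ are all at most $Q^{O(k\Delta L)}$. This proves Item (1).

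\medskip\noindent\textbf{The total size.}
By \eqref{eq:K}, both $1/|\Omega_K|$ and $(J+\lceil2|\Omega_K|/J\rceil)/|\Omega_K|$ are at most $4/J$. The function $g^*$ has at most $2|B|\Lambda^L$ terms. By the second bound in \eqref{eq:growth}, the size of $\tok{g^*}$ exceeds the left side of \eqref{eq:mass} by at most
\[
2|B|\Lambda^L\cdot\frac4J\cdot\left(\frac{10}9\right)^{2L}Z=8|B|\left(\frac6{10}\cdot\frac{100}{81}\right)^LZ=8|B|\left(\frac{20}{27}\right)^LZ.
\]
Since $\delta\le|B|(20/27)^L$ and $|B|\le2\Delta L$, the total size is at most $\bigl(1+22\Delta L(20/27)^L\bigr)Z\le(1+\gamma)Z$. This proves Item (2).
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=\eps/(6n)$. For a sub-instance $\Psi$ with $t$ variables, let $\widehat Z(\Psi)$ be the estimate of Proposition~\ref{prop:count} at accuracy $\gamma$. Define
\[
N(\Psi)=\left\lfloor(1+\gamma)^{2t}\widehat Z(\Psi)\right\rfloor.
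\]
This number is computed directly from $\Psi$, without running \textsf{Reduce}.

We embed $\Sol(\Psi)$ into $[N(\Psi)]$ by induction on $t$. For $t=0$ both sets have one element. For $t\ge1$, let $(M_j,\Psi_j)_j$ be given by Proposition~\ref{prop:reduce}. Then
\[
\sum_jM_jN(\Psi_j)\le(1+\gamma)^{2t-1}\sum_jM_jZ(\Psi_j)\le(1+\gamma)^{2t}Z(\Psi)\le(1+\gamma)^{2t}\widehat Z(\Psi).
\]
The left side is an integer, so it is at most $N(\Psi)$. If \textsf{Reduce} sends $\sigma$ to $(u,z)\in[M_j]\times\Sol(\Psi_j)$, set
\[
\Enc_\Psi(\sigma)=\sum_{j'<j}M_{j'}N(\Psi_{j'})+(u-1)N(\Psi_j)+\Enc_{\Psi_j}(z).
\]
This is an injection into $[N(\Psi)]$.

To decode $a$, return $\bot$ if $a>\sum_jM_jN(\Psi_j)$. Otherwise recover $j$, $u$ and the last summand from $a$. Decode that summand in $\Psi_j$, and then invert the embedding of \textsf{Reduce}. Return $\bot$ if either step does.

In both directions there is only one recursive call, and the depth is at most $n$. Each level takes time $\Time(\gamma)$, including the computation of all $N(\Psi_j)$. The total is $\Time(\eps)$. Finally, $N=N(\Phi)$ is at least $Z(\Phi)$ by injectivity, and
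\[
N\le(1+\gamma)^{2n+1}Z(\Phi)\le\e^{\eps/2}Z(\Phi)\le(1+\eps)Z(\Phi).\qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{General Product Distributions}

Give each value $q\in\Omega_v$ a positive integer weight $\mathsf{wt}_v(q)$ with at most $b$ bits. Let $\mathcal D_v$ be the distribution proportional to $\mathsf{wt}_v$. Put $\mathsf{wt}(\sigma)=\prod_v\mathsf{wt}_v(\sigma(v))$ and $Z_{\mathsf{wt}}=\sum_{\sigma\in\Sol(\Phi)}\mathsf{wt}(\sigma)$.

\begin{theorem}\label{thm:weighted}
Suppose $\Phi$ is admissible when violation probabilities are measured under $\prod_v\mathcal D_v$, and let $\eps\in(0,1]$. Then $\{(\sigma,u):\sigma\in\Sol(\Phi),\,u\in[\mathsf{wt}(\sigma)]\}$ embeds into $[N]$ for some $N\le(1+\eps)Z_{\mathsf{wt}}$. Computing $N$ and the embedding takes time $\Time(\eps)\cdot b^{O(1)}$.
\end{theorem}
\begin{proof}
Replace each value $q$ of $v$ by $\mathsf{wt}_v(q)$ indexed copies, and let the constraints ignore the indices. The new CSP is admissible under the uniform distribution, with the same $k,\Delta,p$. By mixed-radix notation, its solutions correspond to the pairs $(\sigma,u)$. Apply Theorem~\ref{thm:main} to it.

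It remains to see that the larger domains need not be enumerated. The parameters $L$ and $J$ do not depend on the domain size. Every function of assignments that the algorithm builds ignores the copy indices: this is true of the constraints, and is preserved by arithmetic, rounding and summing out variables. So each sum over the assignments of a set $U$ is a weighted sum of at most $Q^{|U|}$ terms, where $Q$ is the original domain size.

The algorithm also computes positions in ordered lists of assignments or tokens, and any fixed order is valid for this purpose. Order by the original values first, then by the copy indices, and then by the token index. A position can then be computed, or inverted, using weighted prefix sums over at most $Q^{|U|}$ terms and mixed-radix arithmetic. The weights affect only the bit lengths, by a factor polynomial in $b$.
\end{proof}

\subsection{Perfect Sampling with a Deadline}

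\begin{corollary}\label{cor:sampling}
Let $\Phi$ be admissible with $Z$ solutions, and let $\eps\in(0,1/2]$. There is an algorithm that reads at most $\log Z+\log(1/\eps)+3$ fair bits and always halts in time $\Time(\eps)$. It outputs $\bot$ with probability at most $\eps$, and otherwise outputs an exactly uniform solution.

In the setting of Theorem~\ref{thm:weighted}, the same holds for the distribution $\mathsf{wt}(\sigma)/Z_{\mathsf{wt}}$, with $Z_{\mathsf{wt}}$ in place of $Z$ and time $\Time(\eps)\cdot b^{O(1)}$.
\end{corollary}
\begin{proof}
Take a numbering with $N\le(1+\eps/2)Z$. Let $\ell=\lceil\log(2N/\eps)\rceil$ and $A=\lfloor2^\ell/N\rfloor$. Draw $a$ uniformly from $\{0,\ldots,2^\ell-1\}$. Output $\bot$ if $a\ge AN$, and output $\Dec(1+(a\bmod N))$ otherwise.

Every solution has probability exactly $A/2^\ell$. The probability of $\bot$ is at most $N/2^\ell+(1-Z/N)\le\eps$. In the weighted case, sample a pair $(\sigma,u)$ in this way and discard $u$.
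\end{proof}

Pad all executions to the same length and repeat until a solution appears. The number of rounds is geometric and independent of the output. Thus any deadline leaves the conditional law of the output unchanged. For each fixed solution, the probability that more than $t$ rounds were used, given that output, is at most $\eps^t$.

\subsection{Compression and Coding}

Theorem~\ref{thm:main} with $\eps=1$ stores every solution in $\lceil\log N\rceil\le\lceil\log Z\rceil+1$ bits. Constrained coding asks for the opposite map, from arbitrary messages to solutions. For this we must avoid the unused numbers. We spread them evenly by random shifts, in the manner of Lautemann \cite{Lau83}.

\begin{corollary}\label{cor:coding}
Let $\Phi$ be admissible with $Z$ solutions, and let $\eps\in(0,1/2]$. With probability at least $1-2^{-n}$ over a random key of length polynomial in $n$, $\log Q$ and $1/\eps$, both of the following hold for deterministic algorithms given the key.
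\begin{itemize}
\item[(1)] $[N']$ embeds into $\Sol(\Phi)$ in time $\Time(\eps)$, where $N'\ge(1-\eps)Z$ is computable in the same time.
\item[(2)] All solutions can be listed, without repetition, with delay and space $\Time(\eps)$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\eta=\eps/3$, take a numbering with $N\le(1+\eta)Z$, and put $s=\lceil(n+\lceil\log N\rceil)/\eta^2\rceil$. If $N<s/\eta$, we can list all solutions outright. Otherwise write $[N]$ in an array with $s$ rows and $q=\lceil N/s\rceil$ columns, leaving extra cells blank. Call a cell \emph{used} if it holds the number of a solution.

The key consists of an independent uniform cyclic shift of each row. After shifting, the number of used cells in a given column is a sum of $s$ independent Bernoulli variables. Its mean is $Z/q\ge(1-2\eta)s$, because $sq\le N+s\le(1+\eta)^2Z$. By Hoeffding's inequality and a union bound, every column has at least $y=\lceil(1-3\eta)s\rceil$ used cells, except with probability at most $q\e^{-2\eta^2s}\le2^{-n}$.

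For Item (1), send $(j,a)\in[q]\times[y]$ to the solution in the $a$-th used cell of column $j$. Here $N'=qy\ge(1-\eps)Z$. To invert the map, apply $\Enc$ and scan the resulting column. For Item (2), scan all columns in turn. Each contains at least one solution.
\end{proof}

\subsection{Uniform Superposition}

A classical sampler does not by itself prepare the superposition of its outputs, because its random bits must be erased \cite{AT03}. The map $\Enc$ performs this erasure.

\begin{corollary}\label{cor:quantum}
Let $\Phi$ be admissible with $Z$ solutions. In time $\Time(1)$ one can construct a quantum circuit with a measured flag that signals success with probability at least $1/4$. Given success, its output is exactly $Z^{-1/2}\sum_{\sigma\in\Sol(\Phi)}|\sigma\rangle$.
\end{corollary}
\begin{proof}
Take $\eps=1$ and $\ell=\lceil\log N\rceil$, so that $2^\ell\le4Z$. Identify $\ell$-bit strings with $[2^\ell]$, and set $\Dec(a)=\bot$ for $a>N$. Prepare the uniform superposition of all $a$. Compute $\Dec(a)$ reversibly with clean workspace \cite{Ben73}, and measure whether it equals $\bot$. With probability $Z/2^\ell$ the state becomes $Z^{-1/2}\sum_\sigma|\Enc(\sigma)\rangle|\sigma\rangle$. Clear the first register by a reversible computation of $\Enc$.
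\end{proof}

\begin{thebibliography}{LWY+26}
\small

\bibitem[Ach26]{Ach26} D. Achlioptas. A sampling Lov\'asz local lemma. arXiv:2609.18712, 2026.

\bibitem[Alo91]{Alo91} N. Alon. A parallel algorithmic version of the local lemma. \emph{Random Structures \& Algorithms}, 2(4), 1991.

\bibitem[AS16]{AS16} N. Alon and J. Spencer. \emph{The Probabilistic Method}. Fourth edition, Wiley, 2016.

\bibitem[AT03]{AT03} D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. In \emph{STOC}, 2003.

\bibitem[BCKL13]{BCKL13} C. Borgs, J. Chayes, J. Kahn, and L. Lov\'asz. Left and right convergence of graphs with bounded degree. \emph{Random Structures \& Algorithms}, 42(1), 2013.

\bibitem[Ben73]{Ben73} C. H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17(6), 1973.

\bibitem[BGG+19]{BGG19} I. Bez\'akov\'a, A. Galanis, L. A. Goldberg, H. Guo, and D. \v{S}tefankovi\v{c}. Approximation via correlation decay when strong spatial mixing fails. \emph{SIAM Journal on Computing}, 48(2), 2019.

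\bibitem[EL75]{EL75} P. Erd\H{o}s and L. Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.

\bibitem[Fil98]{Fil98} J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. \emph{Annals of Applied Probability}, 8(1), 1998.

\bibitem[GGW23]{GGW23} A. Galanis, H. Guo, and J. Wang. Inapproximability of counting hypergraph colourings. \emph{ACM Transactions on Computation Theory}, 2023.

\bibitem[GJL19]{GJL19} H. Guo, M. Jerrum, and J. Liu. Uniform sampling through the Lov\'asz local lemma. \emph{Journal of the ACM}, 66(3), 2019.

\bibitem[GM81]{GM81} A. M. Garsia and S. C. Milne. A Rogers--Ramanujan bijection. \emph{Journal of Combinatorial Theory, Series A}, 31(3), 1981.

\bibitem[GS91]{GS91} A. V. Goldberg and M. Sipser. Compression and ranking. \emph{SIAM Journal on Computing}, 20(3), 1991.

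\bibitem[HSW21]{HSW21} K. He, X. Sun, and K. Wu. Perfect sampling for (atomic) Lov\'asz local lemma. arXiv:2107.03932, 2021.

\bibitem[HWY22]{HWY22} K. He, C. Wang, and Y. Yin. Sampling Lov\'asz local lemma for general constraint satisfaction solutions in near-linear time. In \emph{FOCS}, 2022.

\bibitem[JMP26]{JMP26} V. Jain, C. Mizgerd, and H. T. Pham. A general counting and sampling Lov\'asz local lemma. arXiv:2609.23671, 2026.

\bibitem[JVV86]{JVV86} M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43, 1986.

\bibitem[Lau83]{Lau83} C. Lautemann. BPP and the polynomial hierarchy. \emph{Information Processing Letters}, 17(4), 1983.

\bibitem[LWY+26]{LWY26} H. Liu, C. Wang, Y. Yin, Y. Zhang, and C. Zhou. A counting and sampling Lov\'asz local lemma. arXiv:2608.08616v3, 2026.

\bibitem[Moi19]{Moi19} A. Moitra. Approximate counting, the Lov\'asz local lemma, and inference in graphical models. \emph{Journal of the ACM}, 66(2), 2019.

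\bibitem[MT10]{MT10} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM}, 57(2), 2010.

\bibitem[TVZ05]{TVZ05} L. Trevisan, S. Vadhan, and D. Zuckerman. Compression of samplable sources. \emph{Computational Complexity}, 14(3), 2005.

\bibitem[Wee04]{Wee04} H. Wee. On pseudoentropy versus compressibility. In \emph{CCC}, 2004.

\bibitem[WY24]{WY24} C. Wang and Y. Yin. A sampling Lov\'asz local lemma for large domain sizes. In \emph{FOCS}, 2024.

\end{thebibliography}

\end{document}
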